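# A learned time-to-collision feedback: a sharp bound on the collision set by the Hamilton–Jacobi loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the car-following feedback of Nick Zinat Matin, Yeo and Delle Monache when its time-to-collision map is replaced by a learned approximation. The approximation may be any positive locally Lipschitz function that has a continuous incoming trace and does not exceed the remaining horizon. Its quality is measured only by the continuum mean-square Hamilton–Jacobi loss, taken over an invariant region that includes states with no predicted contact. For a prescribed leader with piecewise analytic acceleration and a compact set of initial states inside that region, we prove that the states leading to contact have measure at most a constant times the loss. The constant is independent of the approximation, and in particular of its Lipschitz constant. For bounded measurable acceleration, the same bound holds whenever the exact feedback avoids contact from that set. The linear rate is optimal, and neural networks can make the loss arbitrarily small. Convergence of the approximation in $L^p$, $p<\infty$, does not suffice.

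The proof rests on an identity valid in every dimension: after a change of time, the only derivative of the approximation in the divergence of the closed loop is the one in its residual. We also consider smooth control-affine systems with independent inputs, driven by a function of a learned scalar, whose exact control is not identically zero. Vanishing mean-square error and residual force convergence of their trajectories in measure if and only if the control values lie on one open ray. The collision bound fails for threshold-triggered braking.

**Keywords.** Time-to-collision; learned feedback; physics-informed neural networks; Hamilton–Jacobi equations; collision avoidance; Filippov solutions

**MSC codes.** 34A36, 49L12, 93C15, 65M15, 68T07

## 1. Introduction and related work

Time-to-collision (TTC) has long been used to describe how drivers brake [11]. Nick Zinat Matin, Yeo and Delle Monache [15] compute a TTC $\tau$ from an optimal-velocity prediction [2] and damp the relative velocity of two vehicles with the gain $\beta/\tau^2$. They prove that this feedback prevents every contact with positive closing speed. To avoid an ODE solve at each evaluation, they train a network $W$ on the Hamilton–Jacobi equation for $\tau$, and they bound $\|W-\tau\|_{L^2}^2$ by the continuum loss.

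These two results leave open whether the vehicle is safe when $W$ drives it. In [15, §6.3] the authors point to a relative pointwise estimate near contact, or a separate safety filter, as the missing ingredient. The same gap is noted for a learned TTC barrier in [3]. We show that the mean-square loss $J(W)$, extended to states with no predicted contact, is enough for a guarantee in measure. Under the hypotheses of Theorem 4.3,

$$
\bigl|\{\text{initial states in }K\text{ from which the learned feedback makes contact}\}\bigr|\le C\,J(W). \tag{1.1}
$$

**From residuals to closed-loop guarantees.** A mean-square loss permits large errors on small sets, and a learned controller can steer many trajectories into those sets. This is the distribution shift familiar from imitation learning [18]. Existing guarantees exclude it by additional information. Liu [13] assumes a pointwise relative residual bound. Givens, Johnson, Ward and Beckers [7] require a residual inequality at every state. Lin and Bansal [12] certify a trained controller by closed-loop rollouts. Almost Lyapunov functions [14] tolerate violations on sets of small volume, with a tolerance that depends on regularity bounds. Koochakzadeh and Makin [10] bound deployment risk by a training loss divided by a coverage coefficient, which is a hypothesis of their general theorem. Here a coverage estimate is deduced from the loss itself.

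**Compression of approximate flows.** Control of volume compression is central to the theory of rough flows [1, 5] and to Rantzer's density functions [17]. Our argument uses that idea. In generative modeling, a mean-square velocity error controls the flow if one also bounds the Lipschitz constant of the learned field [4] or the error in its divergence [8]. The loss $J$ bounds neither, since it sees $W$ only through a derivative along the prediction, whereas the divergence of the closed loop involves $\partial W/\partial V$.

Our observation is that multiplying the closed-loop space-time field by $W^2$ removes this uncontrolled derivative and leaves the derivative along the prediction. Using a multiplier in this way is classical. What we believe to be new is its connection with the training residual, and the consequences below.

### Contributions

- **Safety of the learned feedback.** We prove (1.1) on compact sets of initial states inside the training region, for all model parameters and every admissible leader with piecewise analytic acceleration. For bounded measurable acceleration it holds provided the exact feedback makes no contact from $K$ (Theorem 4.3). No hypothesis on grazing is needed.
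- **A closed-loop estimate in every dimension.** For a positive gain multiplying a fixed vector field, under Assumption 3.1, the mean-square error and residual control the gain error along the *learned* trajectories (Theorem 3.3).
- **A characterization of feedback laws.** In the smooth control-affine setting of Section 3.4, this positive-gain structure is also necessary (Theorem 3.6). For threshold-triggered TTC braking behind a stopped leader, the loss can tend to zero while a fixed open set of initial states makes contact (Proposition 5.4).
- **Attainability and sharpness.** Networks make $J$ arbitrarily small (Proposition 5.1). For every admissible leader that starts below the speed limit, there is a set $K$ on which no bound better than linear holds. On this set, $L^p$ convergence of $W$ for all $p<\infty$ is compatible with a fixed fraction of impacts (Theorem 5.3).

The vehicle results concern one follower, a known leader, and continuous-time feedback without actuator limits. We do not analyze an optimization algorithm.

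## 2. The learned TTC feedback model

### 2.1. The model

We use the model of [15]. Fix $\alpha,\beta,T>0$, the optimal velocity function $\mathcal V(X)=\tanh(X-2)+\tanh2$, and $v_{\max}\ge1+\tanh 2$. Thus $\mathcal V(0)=0$, $0<\mathcal V'\le1$ and $\mathcal V<v_{\max}$.

**Assumption 2.1 (Admissible leader).** The leader speed $v_L:[0,T]\to[0,v_{\max}]$ is Lipschitz. We fix a bounded Borel representative of $a_L=\dot v_L$.

The state is $\xi=(X,V)$, where $X$ is the gap and $V$ the relative velocity. The follower speed is $v=v_L-V$. Put

$$
b=a_L+\alpha v_L,\qquad G(t,\xi)=\bigl(V,\ b(t)-\alpha\mathcal V(X)-\alpha V\bigr),\qquad B(\xi)=(0,-V).
$$

The *prediction* $(\Xi,\Lambda)(s;z)$ from $z=(t,\xi)$ is the solution of $\dot\xi=G$ through $z$. On $\Omega=[0,T)\times(0,\infty)\times\mathbb R$, define

$$
\tau(z)=\inf\{s\in[t,T]:\Xi(s;z)=0,\ \Lambda(s;z)<0\}-t,\qquad \inf\varnothing=T.
$$

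A state is *grazing* if its predicted gap has a first zero in $[t,T]$ and $\Lambda=0$ there. The map $\tau$ can jump at such states. An *exact solution* is a Filippov solution of

$$
\dot\xi=G+\beta\tau^{-2}B. \tag{2.1}
$$

A trajectory makes *contact* if $X(t)\to0$ as $t\uparrow t^*$ for some $t^*\le T$. An *impact* is a contact with positive closing speed.

We use three facts from [15, §§3–5].

- **(F1)** Predictions exist on $[0,T]$ for all data and are Lipschitz in $(s,z)$ on bounded sets. They are $C^1$ in the initial state, with Jacobian determinant $e^{-\alpha(s-t)}$.
- **(F2)** The map $\tau$ is Borel and $0<\tau\le T-t$. If $0\le v\le v_{\max}$, then $\tau\ge\min\{X/v_{\max},T-t\}$. The nongrazing states form a relatively open set on which $\tau$ is locally Lipschitz. Also, $\tau\to0$ at each point $(t,0,V)$ with $t<T$ and $V<0$.
- **(F3)** Exact solutions exist from every state with $X>0$ and $0\le v\le v_{\max}$. They keep these speed bounds and can be continued until contact or time $T$.

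### 2.2. Candidates and the loss

Fix $R>0$. The training region and its incoming boundary are

$$
\begin{aligned}
\mathcal P&=\{(t,X,V):0\le t<T,\ 0<X<R+v_{\max}t,\ 0<v<v_{\max}\},\\
\Sigma&=\{(t,0,V):0\le t<T,\ v_L(t)-v_{\max}<V<0\}.
\end{aligned}
$$

A subscript $t$ on a set denotes its time slice, and $|\cdot|$ applied to a set denotes Lebesgue measure.

**Definition 2.2 (Candidate and loss).** A *candidate* is a locally Lipschitz function $W$ on $\Omega$ that satisfies $0<W\le T-t$ and extends continuously to $\Omega\cup\Sigma$. With $D=\partial_t+G\cdot\nabla$, its loss is $J=J_{\rm int}+J_\Sigma$, where

$$
J_{\rm int}(W)=\int_{\mathcal P}|DW+1|^2\,dt\,d\xi,\qquad J_\Sigma(W)=\int_\Sigma W^2\,dt\,dV.
$$

The networks of [15] are $T-t$ times a logistic output, so they are candidates. The loss in [15] is integrated over states with a transversal predicted contact. Ours also includes states with no predicted contact. There $\tau=T-t$ solves the same equation $D\tau=-1$, and no further boundary term is needed.

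The *learned closed loop* is

$$
\dot\xi=G+\beta W^{-2}B. \tag{2.2}
$$

It has a unique solution from each initial state. Along any solution of $\dot\xi=G+\kappa(t)B$,

$$
\dot v=\alpha(\mathcal V(X)-v)+\kappa(v_L-v).
$$

If $0<v(t_0)<v_{\max}$, and if $X>0$ and $0\le\kappa\le\bar\kappa$ on $[t_0,t]$, it follows that

$$
\min\{v,v_{\max}-v\}(t)\ge e^{-(\alpha+\bar\kappa)(t-t_0)}\min\{v,v_{\max}-v\}(t_0). \tag{2.3}
$$

Hence predicted, exact and learned trajectories that start in $\mathcal P$ stay there, with $|V|\le v_{\max}$, until contact or time $T$.

Throughout, $\theta:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$.

## 3. Residual control of a closed loop

This section does not use the traffic model. The symbols $G$, $B$ and $\tau$ now denote general objects, and the state is $x\in\mathbb R^n$.

### 3.1. Setting

**Assumption 3.1 (Positive gain).** The set $\mathcal O\subset[0,T)\times\mathbb R^n$ is bounded and relatively open. There are constants $L,M,\varrho_0>0$ with the following properties.

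1. The fields $G,B:\mathcal O\to\mathbb R^n$ are bounded and Borel, and are $C^1$ in $x$ with bounded derivatives. Moreover, $\operatorname{div}G\ge-M$ and $\operatorname{div}B\ge-M$.
2. The gain $k:I\to(0,\infty)$ is defined on a bounded interval. Its reciprocal $\varrho=1/k$ is $C^1$, with $|\varrho'|\le L$.
3. The functions $\tau:\mathcal O\to I$ and $\ell:\mathcal O\to[-M,M]$ are Borel, and $\varrho(\tau)\ge\varrho_0$.

In applications $\tau$ solves $D\tau+\ell=0$. For a locally Lipschitz $W:\mathcal O\to I$, put

$$
e=W-\tau,\qquad r=DW+\ell,\qquad
\mathcal N(W)=\sup_t\int_{\mathcal O_t}e^2\,dx+\int_{\mathcal O}r^2\,dt\,dx.
$$

No upper bound on the learned gain $k(W)$ is assumed.

For $x\in\mathcal O_0$, let $\Phi_t(x)$, $0\le t<T_x$, be the maximal trajectory in $\mathcal O$ of $F=G+k(W)B$. Its accumulated gain error is

$$
E_W(x)=\int_0^{T_x}|k(W)-k(\tau)|(t,\Phi_t(x))\,dt.
$$

The field $F$ is locally bounded and locally Lipschitz in $x$, locally uniformly in $t$. For such a field, the map $(t,x)\mapsto(t,\Phi_t(x))$ is injective and locally bi-Lipschitz. By Liouville's formula, its Jacobian equals

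$$
j(t,x)=\exp\int_0^t\operatorname{div}F(s,\Phi_s(x))\,ds
$$

almost everywhere; see, for example, [1]. Thus almost every trajectory spends zero time in any given null subset of $\mathcal O$. The area formula gives, for every Borel $f\ge0$,

$$
\int_{\mathcal O_0}\int_0^{T_x}f(t,\Phi_t(x))\,j(t,x)\,dt\,dx\le\int_{\mathcal O}f. \tag{3.1}
$$

### 3.2. The divergence identity and the gain error

**Lemma 3.2 (Divergence identity).** Let $\rho=\varrho(W)$ and $m(t,x)=\rho(t,\Phi_t(x))\,j(t,x)$. For almost every $x$, the function $m(\cdot,x)$ is locally absolutely continuous and satisfies $\partial_tm=S(t,\Phi_t(x))\,j$, where

$$
S=\varrho'(W)(r-\ell)+\rho\operatorname{div}G+\operatorname{div}B. \tag{3.2}
$$

*Proof.* We have $\rho F=\rho G+B$. At every point where $W$ is differentiable,

$$
\partial_t\rho+F\cdot\nabla\rho+\rho\operatorname{div}F
=\partial_t\rho+\operatorname{div}(\rho G+B)
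=D\rho+\rho\operatorname{div}G+\operatorname{div}B=S.
$$

Almost every trajectory is at such a point for almost every time. The claim follows from the chain rule and $\partial_tj=j\operatorname{div}F$. ∎

**Theorem 3.3 (Coverage and gain error).** Under Assumption 3.1 there is a constant $C$, depending only on $L,M,\varrho_0,T$, such that the following holds for every locally Lipschitz $W:\mathcal O\to I$.

(a) There is a set $Z\subset\mathcal O_0$ with $|Z|\le C\mathcal N(W)$ such that, for every Borel $f\ge0$,

$$
\int_{\mathcal O_0\setminus Z}\int_0^{T_x}\bigl(f\,k(W)\bigr)(t,\Phi_t(x))\,dt\,dx\le C\int_{\mathcal O}f.
$$

(b) The gain error satisfies

$$
\int_{\mathcal O_0}\min\{1,E_W(x)\}^2\,dx\le C\,\mathcal N(W). \tag{3.3}
$$

*Proof. Step 1: a lower bound for $S$.* Put $A=L+LM+M$. Since $|r|\le1+r^2$, (3.2) gives $S\ge-Lr^2-A-M\rho$. If $\rho<\varrho_0/2$, then $L|e|\ge|\rho-\varrho(\tau)|>\varrho_0/2$. So at every point

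$$
1\le\frac{2\rho}{\varrho_0}+\frac{4L^2e^2}{\varrho_0^2}.
$$

Consequently $S\ge-\omega\rho-d$, where

$$
\omega=M+\frac{2A}{\varrho_0},\qquad d=Lr^2+\frac{4AL^2}{\varrho_0^2}e^2,\qquad \int_{\mathcal O}d\le C\mathcal N(W).
$$

Lemma 3.2 now gives, for almost every $x$ and all $t<T_x$,

$$
\exp(\omega t)\,m(t,x)\ge\rho(0,x)-\exp(\omega T)\int_0^{T_x}d(s,\Phi_s(x))\,j(s,x)\,ds. \tag{3.4}
$$

*Step 2: the exceptional set.* Let $Z$ consist of the null set where (3.4) fails, the points where $\rho(0,x)<\varrho_0/2$, and the points where the subtracted term in (3.4) exceeds $\varrho_0/4$. Chebyshev's inequality and (3.1) give

$$
|Z|\le\frac{4L^2}{\varrho_0^2}\int_{\mathcal O_0}e^2+\frac{4\exp(\omega T)}{\varrho_0}\int_{\mathcal O}d\le C\mathcal N(W).
$$

Outside $Z$ we have $m\ge\varrho_0\exp(-\omega T)/4$. Equivalently, $k(W)\le4\varrho_0^{-1}\exp(\omega T)\,j$ along the whole trajectory. Inserting this in (3.1) proves (a).

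*Step 3: the gain error.* Put $q(x)=\int_0^{T_x}(e^2k(W))(t,\Phi_t(x))\,dt$. By (a),

$$
\int_{\mathcal O_0\setminus Z}q\le C\mathcal N(W).
$$

Pointwise, $|k(W)-k(\tau)|\le(L/\varrho_0)|e|\,k(W)$. Let $E$ be the gain error over a compact subinterval of $[0,T_x)$. It is finite, and the integral of $k(W)$ over that subinterval is at most $T/\varrho_0+E$. By the Cauchy–Schwarz inequality,

$$
E^2\le(L/\varrho_0)^2\,q(x)\,(T/\varrho_0+E).
$$

Since $E^2/(T/\varrho_0+E)$ increases with $E$, this implies

$$
\min\{1,E\}^2\le(L/\varrho_0)^2(1+T/\varrho_0)\,q(x).
$$

Exhaust $[0,T_x)$, integrate over $\mathcal O_0\setminus Z$, and add $|Z|$. ∎

The learned flow may compress the set $Z$ arbitrarily strongly. Inequality (3.4) shows that doing so costs a loss proportional to the volume compressed.

### 3.3. Shadowing of Filippov solutions

Let $\underline k(t,x)$ and $\overline k(t,x)$ be the essential lower and upper limits of $k(\tau(t,\cdot))$ at $x$. They lie in $[0,1/\varrho_0]$ and are, respectively, lower and upper semicontinuous in $x$. Since $G$ and $B$ are continuous in $x$, the Filippov solutions of $\dot y=G+k(\tau)B$ are the absolutely continuous solutions of

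$$
\dot y=G(t,y)+\kappa(t)B(t,y),\qquad \underline k(t,y(t))\le\kappa(t)\le\overline k(t,y(t))\quad\text{a.e.} \tag{3.5}
$$

The field is bounded and measurable, so a local solution starts from every point of $\mathcal O$ [6, §7].

**Lemma 3.4 (Closure).** Let $y_i$, defined on $[0,t_i]$, have graphs in one compact subset of $\mathcal O$. Suppose that they satisfy (3.5) with additive errors in $\dot y_i$ that tend to zero in $L^1$. Extend $y_i$ as a constant after $t_i$. Then, along a subsequence, $t_i\to t_\infty$ and $y_i$ converges uniformly to a function that is a Filippov solution on $[0,t_\infty]$.

*Proof.* After subtracting the integrals of the errors, the $y_i$ are uniformly Lipschitz. Pass to a subsequence for which $t_i\to t_\infty$, $y_i\to y$ uniformly, and the gains $\kappa_i$ converge weak-$*$ to some $\kappa$. The integral equation passes to the limit. Almost everywhere, $\kappa$ lies between $\liminf\kappa_i$ and $\limsup\kappa_i$. Semicontinuity gives the bounds in (3.5). ∎

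**Corollary 3.5 (Shadowing).** Let $K\subset\mathcal O_0$ and $\mathcal K\subset\mathcal O$ be compact, and let $\eta>0$. There is a constant $C$ such that, for every $W$, all $x\in K$ outside a set of measure at most $C\mathcal N(W)$ have the following property. Whenever the graph of $\Phi_t(x)$ over $[0,t']$ lies in $\mathcal K$, some Filippov solution $y$ in $\mathcal O$ satisfies $y(0)\in K$ and $|\Phi_t(x)-y(t)|\le\eta$ on $[0,t']$.

*Proof.* By Lebesgue's differentiation theorem in $x$ and Fubini's theorem, $\underline k\le k(\tau)\le\overline k$ outside a null subset of $\mathcal O$. For each $W$, discard the null set of initial points whose trajectories spend positive time in that subset. Every remaining trajectory satisfies (3.5) with an error of $L^1$ norm at most $E_W(x)\sup|B|$.

We claim that there is $\varepsilon\in(0,1)$, independent of $W$, such that the property holds for these points whenever $E_W(x)\le\varepsilon$. Otherwise there are counterexamples $(W_i,x_i,t_i)$ with $E_{W_i}(x_i)\to0$. Lemma 3.4 gives a limiting Filippov solution on $[0,t_\infty]$ that starts in $K$. It ends in $\mathcal K$, so it can be continued slightly further. For large $i$ it is then defined on $[0,t_i]$ and lies within $\eta$ of the $i$th trajectory, a contradiction.

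Finally, (3.3) gives $|\{E_W>\varepsilon\}|\le C\varepsilon^{-2}\mathcal N(W)$. ∎

### 3.4. The feedback laws controlled by the residual

Let $\mathcal O\subset\mathbb R^{1+n}$ be bounded and open, and consider

$$
\dot x=G(t,x)+\mathsf B(t,x)\,u(W(t,x)). \tag{3.6}
$$

Assume that $G$, $\mathsf B$ and $\tau$ are smooth near $\overline{\mathcal O}$ and that the matrix $\mathsf B$ is injective at every point. Let $I$ be a compact interval containing $\tau(\mathcal O)$, and let $u$ be a vector-valued $C^1$ function on $I$. Define $\mathcal N$ as above with $\ell=-D\tau$. The exact system is (3.6) with $W=\tau$.

We call the feedback *stable under the loss* if it has the following property. Let $W_i:\mathcal O\to I$ be locally Lipschitz with $\mathcal N(W_i)\to0$. Let $K\subset\mathcal O_{t_0}$ be a compact set whose exact trajectories stay in $\mathcal O$ on $[t_0,t_1]$. Then the uniform distance on $[t_0,t_1]$ between the learned and exact trajectories tends to zero in measure on $K$. A learned trajectory that leaves $\mathcal O$ counts as infinitely distant.

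**Theorem 3.6 (Ray criterion).** In this setting, suppose that $u(\tau)$ is not identically zero on $\mathcal O$. The feedback is stable under the loss if and only if

$$
u(I)\subset\{\lambda u_0:\lambda>0\}\quad\text{for some }u_0\ne0.
$$

*Proof. Sufficiency.* Write $u=ku_0$ and $B=\mathsf Bu_0$. After a shift of time, Assumption 3.1 holds on $\mathcal O\cap\{t\ge t_0\}$. The exact trajectories from $K$ fill a compact subset of $\mathcal O$, and the exact field is Lipschitz near this set. By Grönwall's inequality, the distance is at most $CE_{W_i}(x)$ whenever $E_{W_i}(x)$ is small enough. Now apply (3.3).

*Necessity.* Suppose the condition fails. Choose $z_*=(t_*,x_*)$ with $u(\tau(z_*))\ne0$, and $w_1\in I$ such that $u(w_1)$ is not a positive multiple of $u(\tau(z_*))$. Put

$$
p_0=\mathsf B(z_*)u(\tau(z_*)),\qquad p_1=\mathsf B(z_*)u(w_1).
$$

If $u(w_1)=0$, take $\nu=p_0$. Otherwise take $\nu=p_0/|p_0|-p_1/|p_1|$. In that case injectivity of $\mathsf B$ gives $\nu\cdot p_0>0>\nu\cdot p_1$.

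Solve $D\psi=0$ near $z_*$ with $\psi(t_*,x)=\nu\cdot(x-x_*)$. In both cases,

$$
\nabla\psi\cdot\mathsf Bu(\tau)>0\ge\nabla\psi\cdot\mathsf Bu(w_1) \tag{3.7}
$$

in a neighborhood of $z_*$. Let $0\le\chi\le1$ be a smooth cutoff with compact support in that neighborhood, equal to $1$ on a smaller open neighborhood $\mathcal U$. Set

$$
W_i=\tau+\chi\,\theta(i\psi)\,(w_1-\tau).
$$

Because $D\psi=0$, both $W_i-\tau$ and $D(W_i-\tau)$ are bounded uniformly in $i$. Their supports have time slices of measure $O(1/i)$, so $\mathcal N(W_i)\to0$.

By (3.7), $\psi$ is nonincreasing along learned trajectories in $\mathcal U\cap\{|\psi|\le1/i\}$. No learned trajectory can therefore pass from $\psi<0$ to $\psi>0$ inside $\mathcal U$. The exact trajectory through $z_*$ does so on a short interval $[t_0,t_1]$ around $t_*$. The same is true of all exact trajectories from a small closed ball $K$ around its position at $t_0$. The distance between learned and exact trajectories is thus bounded below on $K$, uniformly in $i$. ∎

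## 4. Collision avoidance of the learned closed loop

We return to the model of Section 2. To apply Corollary 3.5 we must bound $\mathcal N$ by $J$, including across the grazing set. To obtain an unconditional result, we must also exclude zero-speed contact for the exact feedback.

### 4.1. The error on time slices

The next lemma adapts the endpoint change of variables of [15, §5.5] to a whole time slice.

**Lemma 4.1 (Slice estimate).** For every $t\in[0,T)$, the grazing states at time $t$ form a planar null set. Every candidate satisfies

$$
\int_{\mathcal P_t}|W-\tau|^2\,d\xi\le2e^{\alpha T}\bigl(v_{\max}J_\Sigma(W)+TJ_{\rm int}(W)\bigr).
$$

*Proof.* For $(s,\lambda)\in[t,T]\times[-v_{\max},0]$, let $H(s,\lambda)$ be the state at time $t$ of the prediction through $(s,0,\lambda)$. By (F1), $H$ is Lipschitz. The grazing states lie in the image of $\{\lambda=0\}$, which is null.

Let $Y$ be the state derivative of this backward prediction. Almost everywhere, $\partial_sH=-YG(s,0,\lambda)$ and $\partial_\lambda H=Y(0,1)^\top$. Hence

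$$
|\det\nabla H|=|\lambda|e^{\alpha(s-t)}\le v_{\max}e^{\alpha T}. \tag{4.1}
$$

We may assume $J(W)<\infty$. The prediction from a nongrazing state in $\mathcal P_t$ stays in $\mathcal P$ until time $t+\tau$. It then reaches either $\Sigma$ or time $T$, and in the second case $W$ tends to zero along it. Let $W_{\rm end}$ be the limit of $W$ along the prediction. For almost every state the chain rule gives

$$
W-\tau=W_{\rm end}-\int_t^{t+\tau}(DW+1)\bigl(s,\Xi(s),\Lambda(s)\bigr)\,ds.
$$

By (4.1), the first term has squared $L^2(\mathcal P_t)$ norm at most $v_{\max}e^{\alpha T}J_\Sigma$. By the Cauchy–Schwarz inequality and (F1), the second has squared norm at most $Te^{\alpha T}J_{\rm int}$. ∎

### 4.2. The exact feedback behind a piecewise analytic leader

We call $a_L$ *piecewise analytic* if $[0,T]$ splits into finitely many intervals, on the interior of each of which $a_L$ agrees with a function analytic near its closure. All thirteen acceleration profiles in [15] are of this type.

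**Lemma 4.2 (No exact contact).** If $a_L$ is piecewise analytic, no exact solution starting in $\mathcal P_0$ makes contact.

*Proof.* Suppose contact occurs at $t^*$, and let $\kappa$ be the gain in (3.5). Write $s=t^*-t$, $p=-V$ and $\lambda=p/X$. Then

$$
\dot p=-b+\alpha\mathcal V(X)-(\alpha+\kappa)p. \tag{4.2}
$$

Since $\mathcal V(X)\le X$, we obtain

$$
\dot\lambda\le\lambda^2+\alpha-\frac bX-\kappa\lambda\qquad\text{where }\lambda\ge0. \tag{4.3}
$$

As $\lambda=-\frac d{dt}\log X$, it is unbounded above near $t^*$.

We work in a small left neighborhood of $t^*$. There either $b\equiv0$, or $b$ has constant sign and $|b|$ is comparable to $s^m$ for some integer $m\ge0$. We use the following implication, valid for $t+h\le T$:

$$
\Xi(t+h;t,\xi(t))<0\quad\Longrightarrow\quad\kappa(t)\ge\beta/h^2. \tag{4.4}
$$

Indeed, all nearby nongrazing states then have $\tau\le h$, and the grazing states are null by Lemma 4.1.

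*Step 1: the gap is eventually closing.* If $b\le0$, then $\dot p\ge-(\alpha+\kappa)p$. So $p$ stays positive once it is positive, and this must happen. If $b>0$, then $\dot\lambda\le4+\alpha$ while $1\le\lambda\le2$. A value $\lambda<1$ at a time with $s<1/(4+\alpha)$ would keep $\lambda\le2$ until $t^*$. Hence $\lambda\ge1$ near $t^*$ in this case.

*Step 2: $\kappa\ge\beta/s^2$.* Fix $t$, and let $y=X-\Xi(\cdot\,;t,\xi(t))$. On $[t,t^*)$,

$$
\ddot y+\alpha\dot y+\alpha c\,y=\kappa p>0,\qquad y(t)=\dot y(t)=0,
$$

where $c$ is a function with values in $[0,1]$. On a sufficiently short interval, the lower right entry of the transition matrix of this equation is positive. Variation of constants gives $\dot y>0$ on $(t,t^*)$. Thus $\Xi(t^*)=-y(t^*)<0$, and (4.4) applies.

*Step 3: the case $b>0$.* Here $X\le p$, so (4.2) and Step 2 give $\dot p\le-\beta p/s^2$. Therefore $X\le p\le Ce^{-\beta/s}$. It follows from (4.2) that $\dot p\le-b/2$ near $t^*$. Since $p>0$, integration gives

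$$
p(t)\ge\tfrac12\int_t^{t^*}b\ge c_0s^{m+1}.
$$

This contradicts the exponential bound.

*Step 4: the case $b\le0$.* Put $Q=\lambda^2+|b|/X$ and $h=C_0Q^{-1/2}$, where $C_0$ is a large constant. We claim that $\kappa\ge\beta/(4h^2)$. If $h\ge s/2$, this follows from Step 2.

If $h<s/2$, then $b\le-c_1|b(t)|$ on $[t,t+h]$, with $c_1>0$ independent of $t$. Suppose $\Xi\ge0$ throughout this interval. Then $\dot\Lambda\le-c_1|b(t)|-\alpha\Lambda$ there, and two integrations give

$$
\Xi(t+h)\le X\left[1-c_2\Bigl(\lambda h+\frac{|b|}{X}h^2\Bigr)\right].
$$

One of the two terms of $Q$ is at least $Q/2$. For large $C_0$ the bracket is therefore negative, a contradiction. So $\Xi$ is negative somewhere on the interval, and (4.4) proves the claim.

Now (4.3) gives $\dot\lambda\le\alpha+Q(1-c_3\lambda)$ with $c_3>0$. The right side is negative for large $\lambda$. Hence $\lambda$ is bounded above, a contradiction. ∎

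### 4.3. Main theorem

**Theorem 4.3 (Safety of the learned feedback).** Let Assumption 2.1 hold, and let $K\subset\mathcal P_0$ be compact. The constants below may depend on the model, the leader, $R$ and $K$. They do not depend on the candidate $W$.

(a) **(Shadowing for every leader.)** Let $0<\delta<\min_KX$ and $\eta>0$. Let $t_\delta$ be the first time at which the learned gap equals $\delta$, or $T$ if there is none. There is a constant $C_{\delta,\eta}$ such that, outside a subset of $K$ of measure at most $C_{\delta,\eta}J(W)$, the learned trajectory stays on $[0,t_\delta)$ within $\eta$ of an exact solution starting in $K$.

(b) **(Collision bound.)** Suppose that no exact solution starting in $K$ makes contact. Then there are $\delta,C>0$ such that every candidate satisfies

$$
\Bigl|\bigl\{\xi_0\in K:\ \inf_tX_W(t;\xi_0)<\delta\bigr\}\Bigr|\le C\,J(W), \tag{4.5}
$$

where $X_W$ is the gap under (2.2), taken over its whole interval of existence. In particular, (1.1) holds.

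(c) **(Piecewise analytic leaders.)** If $a_L$ is piecewise analytic, the conclusion of (b) holds for every compact $K\subset\mathcal P_0$ and all $\alpha,\beta,T>0$.

*Proof.* (a) We may assume $\eta<\delta/2$.

*Step 1: the end of the horizon.* Let $\bar a$ bound the absolute value of the second component of $G$ on $\mathcal P$. For $h<T/2$, both the exact and the learned gain are at least $\beta/(4h^2)$ on $[T-2h,T)$. Hence $\frac d{dt}|V|\le\bar a-\beta|V|/(4h^2)$ there. For either closed loop,

$$
|V(t)|\le v_{\max}e^{-\beta/(4h)}+4\bar ah^2/\beta\qquad(t\ge T-h). \tag{4.6}
$$

Choose $h$ so that the right side is below $\eta/4$ and $v_{\max}h<\eta/8$.

*Step 2: application of Section 3.* Take

$$
\mathcal O=\mathcal P\cap\{X>\delta/4,\ t<T-h/2\},\qquad I=(0,T],\qquad \varrho(w)=w^2/\beta,\qquad\ell=1.
$$

We have $\operatorname{div}G=-\alpha$ and $\operatorname{div}B=-1$. By (F2), Assumption 3.1 holds with

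$$
\varrho_0=\beta^{-1}\min\{\delta/(4v_{\max}),\,h/2\}^2.
$$

Lemma 4.1 gives $\mathcal N(W)\le CJ(W)$.

By (2.3), there is $c>0$ such that all exact solutions in $\mathcal O$ starting in $K$ satisfy $2c\le v\le v_{\max}-2c$. Apply Corollary 3.5, with a tolerance smaller than $\min\{c,\eta/4\}$, to

$$
\mathcal K=\{0\le t\le T-h,\ \ \delta\le X\le\max_KX+v_{\max}t,\ \ c\le v\le v_{\max}-c\}.
$$

While a nonexceptional learned trajectory stays in $\mathcal K$, it is too close to an exact solution to reach $v=c$ or $v=v_{\max}-c$. The upper bound on $X$ holds automatically. It therefore stays in $\mathcal K$, and is shadowed, up to time $\min\{t_\delta,T-h\}$.

*Step 3: continuation.* Suppose $t_\delta>T-h$. At time $T-h$ the shadowing solution has gap greater than $\delta/2>v_{\max}h$. By (F3) it continues to time $T$. On the remaining interval the two gaps differ by at most $\eta/4+2v_{\max}h<\eta/2$. By (4.6), the two relative velocities differ by less than $\eta/2$. This proves (a).

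(b) We first show that the exact gaps have a common positive lower bound. Otherwise there are exact solutions $\xi_i$ on $[0,T)$, starting in $K$, with $\inf X_i\to0$. The $X_i$ are $v_{\max}$-Lipschitz. A subsequence therefore converges uniformly on $[0,T]$ to a function with a first zero $t^*\in(0,T]$.

On compact subintervals of $[0,t^*)$ the gains are uniformly bounded for large $i$, by (F2). By (2.3), the graphs then lie in a compact subset of $\mathcal P$. Lemma 3.4 and a diagonal argument give an exact solution from $K$ that makes contact at $t^*$, contrary to the hypothesis.

Call the common lower bound $3\delta$, and apply (a) with $\eta=\delta/4$. A nonexceptional learned trajectory has gap at least $2\delta$ on $[0,t_\delta)$. Thus $t_\delta=T$, which proves (4.5).

(c) Combine (b) with Lemma 4.2. ∎

**Remark 4.4 (What is not proved).** The constant in Theorem 3.3 is explicit, but the tolerance in Corollary 3.5 comes from compactness. We therefore give no numerical value for $C$ in (4.5), and the value produced by the proof may be very large. For a general bounded measurable acceleration, [15] excludes exact impacts. The hypothesis of (b) asks in addition that there be no exact zero-speed contact from $K$, and we have verified this only for piecewise analytic accelerations.

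## 5. Attainability and sharpness

### 5.1. The loss can be made arbitrarily small

Since $\tau$ may be discontinuous, it need not be a candidate. The next result shows that Theorem 4.3 is nevertheless not vacuous. Write $\operatorname{sig}(g)=1/(1+e^{-g})$.

**Proposition 5.1 (Zero infimum).** For every admissible leader, there are candidates $U_\Gamma$ with $J_{\rm int}(U_\Gamma)=0$ and $J_\Sigma(U_\Gamma)\to0$ as $\Gamma\to\infty$. Moreover, the infimum of $J$ over $W=(T-t)\operatorname{sig}(g)$, with $g$ a one-hidden-layer $\tanh$ network in $(t,X,V)$, is zero.

*Proof.* We replace stopping at contact by exponential killing. With $\Xi^-=\max\{-\Xi,0\}$, set

$$
U_\Gamma(z)=\int_t^T\exp\Bigl(-\Gamma\int_t^s\Xi^-(s';z)\,ds'\Bigr)\,ds.
$$

Rescale the outer integral to $[0,1]$ and use (F1). This shows that, on bounded sets, $U_\Gamma/(T-t)$ is Lipschitz, at most $1$, and bounded away from zero. So $U_\Gamma$ is a candidate.

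Move $z$ along its prediction while the gap is positive. The inner integral does not change, and the outer integrand equals $1$ near its lower limit. Hence $DU_\Gamma=-1$ almost everywhere in $\Omega$. From a point of $\Sigma$, the predicted gap becomes negative immediately. Thus $U_\Gamma\to0$ on $\Sigma$, and $J_\Sigma(U_\Gamma)\to0$ by dominated convergence.

For $\Gamma>1$, write $(1-\Gamma^{-1})U_\Gamma=(T-t)\operatorname{sig}(g_\Gamma)$. The function $g_\Gamma$ is Lipschitz on $\overline{\mathcal P}$, and these candidates also have loss tending to zero. The loss is continuous under uniform convergence of $g$ on $\overline{\mathcal P}$ together with $L^2$ convergence of its first derivatives. Extend $g_\Gamma$ to a Lipschitz function on $\mathbb R^3$ and mollify it. The conclusion follows because one-hidden-layer $\tanh$ networks are dense in $C^1$ on compact sets [16, Theorem 4.1]. ∎

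**Corollary 5.2 (Sampled loss).** Assume the hypothesis of Theorem 4.3(b) or (c), and let $\varepsilon>0$. There are a width and a parameter bound for which the following holds. Let $W_n$ minimize, over the corresponding networks, the Monte Carlo estimate of $J$ from $n$ independent uniform points for each integral. Then almost surely, for all large $n$, the states in $K$ leading to contact under $W_n$ have measure at most $\varepsilon$.

*Proof.* Choose a compact parameter box containing a network with $CJ<\varepsilon/2$, where $C$ is as in (4.5). On this box the integrands are uniformly bounded and continuous in the parameters. By the uniform law of large numbers [9], the sampled losses converge to $J$ uniformly, almost surely. Hence $CJ(W_n)\le\varepsilon$ for large $n$. ∎

### 5.2. The linear rate is optimal

**Theorem 5.3 (Sharpness).** Let the leader be admissible, with $p_\circ=(v_{\max}-v_L(0))/2>0$. There are a closed square $K\subset\mathcal P_0$ and constants $c,C>0$ with the following property. For every $\mu\in(0,1]$ there are candidates $W_i$ such that:

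1. $J(W_i)\le C\mu$;
2. $J_\Sigma(W_i)\to0$, and $W_i\to\tau$ in $L^p(\mathcal P)$ for every $p<\infty$;
3. a subset of $K$ of measure at least $c\mu$ leads under $W_i$ to an impact with closing speed at least $p_\circ/2$.

For a piecewise analytic leader and this $K$, the supremum of the contact measure over candidates with $J\le\varepsilon$ is therefore of order exactly $\varepsilon$ as $\varepsilon\to0$. No positive loss tolerance guarantees safety from every initial state. Taking $\mu=1$ shows that $L^2$ accuracy of $W$, even with vanishing boundary loss, cannot replace the residual in Theorem 4.3.

The construction compresses small discs of initial states, at a cost proportional to their area. It then guides each compressed disc to an impact through a tube of negligible cost.

*Proof. Step 1: a family of impacts.* For small $t_\circ\le T/4$, put $X_\circ=p_\circ t_\circ/4$ and

$$
\mathcal B=\{0\le t\le t_\circ,\ 0<X\le X_\circ,\ |V+p_\circ|\le p_\circ/2\}.
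$$

Choose $t_\circ$ so small that $\mathcal B\subset\mathcal P$. Require also that, during $[0,2t_\circ]$, the relative velocity changes by less than $p_\circ/8$ along any prediction in $\mathcal P$ and along any trajectory in $\mathcal P$ with $W=T-t$. Every prediction from $\mathcal B$ then has a transversal first contact before $2t_\circ$. So $\tau$ is locally Lipschitz on $\mathcal B$, with $t+\tau<T/2$ and $D\tau=-1$ almost everywhere.

Let $\xi_\circ=(X_\circ/2,-p_\circ)$. Take a small compact convex neighborhood $\mathcal U$ of $(0,\xi_\circ)$, relative to $\{t\ge0\}$. Trajectories with $W=T-t$ that start in $\mathcal U$ remain in

$$
\mathcal B'=\{0\le t\le t_\circ/2,\ 0<X\le3X_\circ/4,\ |V+p_\circ|\le p_\circ/4\}
$$

until they reach $X=0$. Put $\zeta=1-\theta$ on $[0,\infty)$, and set

$$
\overline W=\tau+\zeta(t/t_1)(T-t-\tau).
$$

Since $\overline W\ge\tau$, its closed-loop field is bounded on $\mathcal U$ independently of $t_1$. Fix $t_1\le1$ and a square $K$ centered at $\xi_\circ$ so small that the $\overline W$-trajectories from $K$ stay in the relative interior of $\mathcal U$ until $2t_1$. These trajectories are exact on $[0,t_1]$ and end in impacts at speed at least $3p_\circ/4$. Both $\overline W-\tau$ and $D(\overline W-\tau)$ are bounded on $\mathcal B$.

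Constants below depend only on the choices made so far. For small $\sigma>0$, choose $N$ points of a grid of spacing $C_1\sigma$ in $K$, at distance at least $\sigma$ from its boundary, with

$$
c\mu\le N\sigma^2\le\mu.
$$

Let $\gamma_l=(X_l,V_l)$, $1\le l\le N$, be their $\overline W$-trajectories, continued with constant $V_l$ after impact. The exact field is Lipschitz in the state on $\mathcal U$. For a large constant $C_1$, the $\gamma_l$ are therefore at least $10\sigma$ apart on $[0,t_1]$.

*Step 2: thin tubes.* With $\varepsilon=\sigma^3$, define on $\mathcal B$

$$
\chi_\varepsilon=\max_l\ \theta\Bigl(\frac{X-X_l(t)}{\varepsilon^2}\Bigr)\,\theta\Bigl(\frac{V-V_l(t)}{\varepsilon}\Bigr),\qquad
W^\sharp=\tau+\chi_\varepsilon(\overline W-\tau).
$$

On the $l$th tube, $D(X-X_l)=V-V_l=O(\varepsilon)$ and $D(V-V_l)=O(1)$. Hence $|D\chi_\varepsilon|\le C/\varepsilon$. The tubes have total volume $O(N\varepsilon^3)$, and they meet $\Sigma$ in area $O(N\varepsilon)$. Both loss terms of $W^\sharp$, restricted to $\mathcal B$ and its incoming face, are thus at most $CN\varepsilon\le C\sigma$.

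We have $W^\sharp=\tau$ for $t\le t_1$, and $W^\sharp=\overline W$ near each $\gamma_l$. The impacts are transversal, and near them the field $G+\beta(T-t)^{-2}B$ is Lipschitz in the state across $X=0$. By continuous dependence there is $\varepsilon_1>0$ with the following property: every $W^\sharp$-trajectory within $\varepsilon_1$ of some $\gamma_l(t_1)$ at time $t_1$ ends in an impact at speed at least $p_\circ/2$.

*Step 3: compression into the tubes.* We use a localized prescribed-time feedback, in the spirit of [19]. For $t<t_1$, write $s=t_1-t$ and $(y,y')=\xi-\gamma_l(t)$. Let $f$ be the second component of the exact field. For small $s_0>0$, put

$$
q_l=\zeta\Bigl(\frac s{s_0}\Bigr)\theta\Bigl(\frac y{\sigma s^4}\Bigr)\theta\Bigl(\frac{y'}{\sigma s^3}\Bigr)
\Bigl[f(t,\gamma_l(t))-f(t,\xi)-\frac{8y'}s-\frac{20y}{s^2}\Bigr].
$$

The term $b(t)$ cancels in the bracket, so $q_l$ is Lipschitz. For small $\sigma$ the supports of the $q_l$ are disjoint and lie in $\mathcal U$. Each has time slices of area $O(\sigma^2s^7)$.

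On the support, the bracket is $O(\sigma s^2)$. Moreover, $Ds=-1$, $Dy=y'$ and $Dy'=O(1)$. So the $D$-derivative of the bracket is $O(1/s)$, and that of the product of cutoffs is $O(1/(\sigma s^3))$. Therefore

$$
|q_l|\le C\sigma s^2,\qquad|Dq_l|\le C/s,\qquad\int\bigl(q_l^2+|Dq_l|^2\bigr)\le C\sigma^2, \tag{5.1}
$$

uniformly in $s_0$.

Define $\widetilde W=W^\sharp$ for $t\ge t_1$. For $t<t_1$, define it by

$$
\frac\beta{\widetilde W^2}=\frac\beta{\tau^2}+\frac1{|V|}\sum_lq_l.
$$

On the support of $q_l$, this is a smooth function of $(\tau,V,q_l)$ that equals $\tau$ when $q_l=0$. Hence $|\widetilde W-\tau|\le C\sigma$ and $|D\widetilde W+1|\le C(|q_l|+|Dq_l|)$ there. For small $\sigma$, the function $\widetilde W$ is locally Lipschitz on $\mathcal B$ and satisfies $0<\widetilde W\le T-t$. By (5.1) and Step 2, its interior loss on $\mathcal B$ is at most $C(\mu+\sigma)$.

The learned relative acceleration is $f+q_l$. Where all three cutoffs equal $1$, trajectories therefore satisfy

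$$
\ddot y=-8\dot y/s-20y/s^2,
$$

whose solutions are the linear combinations of $s^4$ and $s^5$. For a small constant $c_1$, initial states within $c_1\sigma$ of $\gamma_l(0)$ keep $|y|\le\sigma s^4$ and $|\dot y|\le\sigma s^3$ until $s=2s_0$. The field is bounded, so at time $t_1$ they are within $Cs_0$ of $\gamma_l(t_1)$. Choose $s_0$ with $Cs_0<\varepsilon_1$. All these states then lead to impacts, and their total area is $N\pi c_1^2\sigma^2\ge c\mu$.

*Step 4: extension to a candidate.* Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ near $\overline{\mathcal B'}$ and whose support meets $\Omega$ only in the relative interior of $\mathcal B$. For small $\sigma$, it equals $1$ on all the tubes and on the supports of the $q_l$. Set

$$
W=\chi\widetilde W+(1-\chi)U_\Gamma.
$$

This is a candidate with the same impacts, and

$$
DW+1=\chi\,(D\widetilde W+1)+(\tau-U_\Gamma)D\chi.
$$

By Proposition 5.1 and Lemma 4.1, $J_\Sigma(U_\Gamma)\to0$ and $U_\Gamma\to\tau$ in $L^2(\mathcal P)$. Let $\sigma\to0$ and $\Gamma\to\infty$. Then $J(W)\le C\mu$ eventually, $J_\Sigma(W)\to0$, and $W\to\tau$ in $L^2(\mathcal P)$. All these functions are bounded by $T$, so the convergence holds in every $L^p$ with $p<\infty$. ∎

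### 5.3. Threshold-triggered braking

The gain in (2.2) never falls below $\beta/T^2$. If braking is switched off at large TTC, the obstruction in Theorem 3.6 produces collisions.

**Proposition 5.4 (Failure with a threshold).** Let $v_L\equiv0$ and $0<w_0<w_1<T$. Replace the gain $\beta/w^2$ by a locally Lipschitz function $k\ge0$ that equals $\beta/w^2$ on $(0,w_0]$ and vanishes on $[w_1,T]$.

(a) The exact feedback makes no contact from $\mathcal P_0$.

(b) For every $t_2\in(0,T-w_1)$ there are candidates $W_i$ with $J_{\rm int}(W_i)=0$ and $J_\Sigma(W_i)\to0$, under which every $\xi_0\in\mathcal P_0$ with $\tau(0,\xi_0)<t_2$ makes contact by time $t_2$.

*Proof.* The origin is an equilibrium of the prediction, so no state is grazing. By (F2), $\tau$ is a candidate, and $J(\tau)=0$.

(a) Let $\lambda=-V/X>0$. While the predicted gap is positive, $\Lambda\le e^{-\alpha T}V$. Hence $\tau\le e^{\alpha T}/\lambda$, and $k(\tau)\ge c\lambda^2$ for large $\lambda$. Inequality (4.3) with $b=0$ shows that $\lambda$ stays bounded, which excludes contact.

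(b) Put

$$
W_i=\tau+\theta\bigl(i(t+\tau-t_2)\bigr)(T-t-\tau).
$$

Then $t+W_i$ is a smooth function of $t+\tau$, so $DW_i=-1$. On $\Sigma$, the function $W_i$ vanishes unless $|t-t_2|\le2/i$. Thus $J_\Sigma(W_i)=O(1/i)$.

Suppose that a trajectory with $\tau(0,\xi_0)<t_2$ makes no contact by time $t_2$. Along it, $t+\tau$ is continuous and exceeds $t_2$ at time $t_2$. So $t+\tau=t_2$ at some earlier time. Along the prediction from that point, $W_i=T-t>w_1$ and the gain vanishes. By uniqueness, the learned trajectory follows this prediction and reaches $X=0$ at time $t_2$, a contradiction. ∎

## 6. Conclusions

For the TTC feedback of [15], the Hamilton–Jacobi residual controls both the error of the learned map and the volume of initial states that the learned controller can concentrate where that error is large. On compact sets from which the exact feedback avoids contact, the collision measure is therefore at most linear in the loss. This applies to every admissible leader with piecewise analytic acceleration, and the linear rate cannot be improved.

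Two features of the design are essential. The loss must contain more than the $L^p$ error of the map, and the gain cannot be switched off above a TTC threshold. Our proof also uses training on states with no predicted contact. Numerically useful constants, sampled actuation, uncertain leader forecasts and platoons of learned followers remain to be studied.

## References

1. L. Ambrosio and G. Crippa, *Continuity equations and ODE flows with non-smooth velocity*, Proc. Roy. Soc. Edinburgh Sect. A, 144 (2014), pp. 1191–1244.
2. M. Bando, K. Hasebe, A. Nakayama, A. Shibata and Y. Sugiyama, *Dynamical model of traffic congestion and numerical simulation*, Phys. Rev. E, 51 (1995), pp. 1035–1042.
3. B. Barthel Sorensen, M. Black, E. Noorani and T. Sapsis, *A temporal barrier framework for collision avoidance in multi-agent autonomous aerial vehicles*, arXiv:2608.14239, 2026.
4. J. Benton, G. Deligiannidis and A. Doucet, *Error bounds for flow matching methods*, arXiv:2305.16860, 2023.
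5. R. J. DiPerna and P.-L. Lions, *Ordinary differential equations, transport theory and Sobolev spaces*, Invent. Math., 98 (1989), pp. 511–547.
6. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*, Kluwer, 1988.
7. K. Givens, T. T. Johnson, B. C. Ward and T. Beckers, *ConDR: Conservative reachability through neural Hamilton–Jacobi subsolutions*, arXiv:2611.06802, 2026.
8. Y. Huang, T. Transue, S.-H. Wang, W. Feldman, H. Zhang and B. Wang, *Improving flow matching by aligning flow divergence*, arXiv:2602.00869, 2026.
9. R. I. Jennrich, *Asymptotic properties of non-linear least squares estimators*, Ann. Math. Statist., 40 (1969), pp. 633–643.
10. A. Koochakzadeh and J. G. Makin, *Sharp sample complexity for Lyapunov-based control of unknown systems*, arXiv:2612.00518, 2026.
11. D. N. Lee, *A theory of visual control of braking based on information about time-to-collision*, Perception, 5 (1976), pp. 437–459.
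12. A. Lin and S. Bansal, *Verification of neural reachable tubes via scenario optimization and conformal prediction*, in Proc. Learning for Dynamics and Control, 2024.
13. J. Liu, *Verifiable error bounds for physics-informed neural network solutions of Lyapunov and Hamilton–Jacobi–Bellman equations*, arXiv:2603.19545, 2026.
14. S. Liu, D. Liberzon and V. Zharnitsky, *Almost Lyapunov functions for nonlinear systems*, Automatica, 113 (2020), 108758.
15. H. Nick Zinat Matin, Y. Yeo and M. L. Delle Monache, *A discontinuous time-to-collision feedback: well-posedness, regularity of the collision-time map, and residual stability of its Hamilton–Jacobi approximations*, arXiv preprint, November 2026.
16. A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numer., 8 (1999), pp. 143–195.
17. A. Rantzer, *A dual to Lyapunov's stability theorem*, Systems Control Lett., 42 (2001), pp. 161–168.
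18. S. Ross, G. Gordon and J. A. Bagnell, *A reduction of imitation learning and structured prediction to no-regret online learning*, in Proc. AISTATS, 2011, pp. 627–635.
19. Y. Song, Y. Wang, J. Holloway and M. Krstic, *Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time*, Automatica, 83 (2017), pp. 243–251.
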